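# The Exact Value of Adaptivity in Variational Quantum Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training a parameterized quantum circuit from single shots is a best arm identification problem on a torus. We ask how many shots the best bandit algorithm saves over one that chooses all parameter settings in advance. For $d$ parameters with generators of spectral widths $N_1,\dots,N_d$, let $D=\prod_j(2N_j+1)$. We show that, as $d\to\infty$, finding an $\epsilon$-optimal setting with probability $1-\delta$ takes

$$(1+o(1))\,(1-\delta)\,\frac{D}{\epsilon^2}\left(\sqrt{d\ln d}+\sqrt{2\ln(1/\delta)}\right)^2$$

expected shots in the worst case. This holds at every accuracy for sub-Gaussian rewards, and for $\epsilon\le D^{-1/2}$ when rewards must be measurement outcomes of an observable of norm at most one. We also find the leading term for non-adaptive algorithms. At fixed confidence, adaptivity saves a factor asymptotic to $1+2\ln D/(d\ln d)$. For Pauli rotations this factor tends to one, so interpolation on a fixed grid is asymptotically optimal among all bandit algorithms, including its constant.

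## 1 Introduction

Variational quantum algorithms (VQAs) tune the parameters of a quantum circuit with a classical optimizer. Each run of the circuit, or *shot*, returns one random outcome. On a *barren plateau* the expected outcome is almost constant over most of the domain, and local methods need exponentially many shots to make progress [1].

Wanner, Jonasson, Carlsson and Dubhashi [2] proposed treating this task as a continuous bandit, so that each shot is placed using everything observed so far. They analyze Lipschitz rewards in one dimension and leave the theory for several parameters open. Their proposal raises a quantitative question: *for a circuit with many parameters, how many shots does adaptive placement save?*

The Lipschitz model cannot decide this, because circuit landscapes form a much smaller class. They are trigonometric polynomials, in a space of dimension $3^d$ for $d$ Pauli rotations. At fixed confidence, general results on linear bandits [3] then place the adaptive complexity between the orders $3^d/\epsilon^2$ and $3^d\,d\ln d/\epsilon^2$. The extra factor comes from a union bound over the arms. In an unstructured bandit, adaptivity removes such a factor entirely [4]. We show that here it cannot even improve the constant.

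The contributions are as follows.

- We prove a lower bound for all adaptive learners with the exact leading constant, uniformly in the confidence level (Theorem 4.2).
- We give an algorithm that attains it (Theorem 5.1).
- We determine the non-adaptive complexity, and hence the gain from adaptivity (Theorem 6.1 and Corollary 6.2).
- We prove an instance-specific lower bound, which prices a flat region by its volume and depth (Theorem 4.1).

## 2 Related Work

**Continuous and linear bandits.** Instance-dependent bounds for Lipschitz functions appear in [2, 5, 6]. The closest work to ours is by Maiti, Xu and Jamieson [3]. For linear bandits of dimension $D$, they determine the non-adaptive complexity up to constants in terms of a Gaussian width. Their general adaptive lower bound is $\Omega(D\ln(1/\delta)/\epsilon^2)$, with stronger bounds for balls, hypercubes and some combinatorial sets. They also partition the arms into regions and compare one candidate from each. Our algorithm combines that idea with a shortlist and a verification step in the spirit of [7].

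**Shot complexity of VQAs.** Dolzhkov, Ghandchi and Theis [8] prove a lower bound $c^d$ for an unoptimized $c>1$ by hiding a product of one-qubit peaks. We hide the same kind of peak. The trigonometric form of the landscape [9] is used for reconstruction in [10]. Sakos et al. [11] use grid interpolation for global optimization with a constant number of parameters. Harrow and Napp [12] prove query lower bounds in the vicinity of an optimum. To our knowledge, neither the order nor the leading constant of the adaptive complexity studied here has been published.

**Planted models.** Truncated second moments give sharp thresholds for spiked tensors [13, 14]. Likelihood arguments against adaptive queries to spiked models appear in [15, 16]. Our lower bound borrows the truncation idea and applies it to a matrix, in order to show that the posterior of the peak remains isotropic.

## 3 Preliminaries

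### 3.1 Circuits as continuous bandits

The arms are the points of $\mathbb T^d=(\mathbb R/\mathbb Z)^d$, with Lebesgue measure $m$. A circuit consists of a state $\rho$, an observable $O$ and unitaries

$$U(x)=W_d\,e^{-2\pi i x_dV_d}\cdots W_1\,e^{-2\pi i x_1V_1}$$

on a finite-dimensional space. The $W_j$ are arbitrary fixed gates, and $V_j$ has spectrum in $\{0,\dots,N_j\}$. Pauli rotations have $N_j=1$. The *landscape* is $\mu(x)=\mathrm{Tr}[U(x)\rho U(x)^\dagger O]$. It lies in the space $\mathcal V$ of real trigonometric polynomials of degree at most $N_j$ in $x_j$.

Put $K_j=2N_j+1$ and $D=\prod_jK_j=\dim\mathcal V$. Define $\phi(x)=\bigotimes_j\phi_j(x_j)\in\mathbb R^D$ by

$$\phi_j(z)=K_j^{-1/2}\left(1,\ \sqrt2\cos2\pi z,\ \sqrt2\sin2\pi z,\ \dots,\ \sqrt2\cos 2\pi N_jz,\ \sqrt2\sin2\pi N_jz\right).$$

Then $\mathcal V$ consists of the functions $\mu_\theta=\langle\theta,\phi\rangle$, and

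$$\langle\phi(x),\phi(y)\rangle=k(x-y),\qquad k(z)=\prod_j\frac{\sin\pi K_jz_j}{K_j\sin\pi z_j}.$$

With $|\cdot|$ denoting the Euclidean norm,

$$|\phi(x)|=1,\qquad \int\phi\phi^{\top}dm=\frac ID,\qquad \int k^2\,dm=\frac1D. \tag{1}$$

On the grid $\mathcal G=\prod_j\{0,1/K_j,\dots,(K_j-1)/K_j\}$, the vectors $\phi(z)$ form an orthonormal basis.

### 3.2 Problem statement

We consider two classes of instances.

1. In the *sub-Gaussian model*, the mean is any $\mu\in\mathcal V$ and the noise is $1$-sub-Gaussian. This is the noise assumption of [2].
2. In the *circuit model*, the instance is a circuit with $\|O\|\le1$, and the reward is the measured eigenvalue.

The second class is contained in the first, by Hoeffding's lemma.

A possibly randomized learner knows only $N_1,\dots,N_d$ and the class. It takes an almost surely finite number $\tau$ of shots and returns an arm $\hat x$. It is *PAC* if, on every instance,

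$$\Pr\left(\mu(\hat x)<\max\mu-\epsilon\right)\le\delta .$$

We measure accuracy in value because a landscape need not have a unique maximizer. Let $\tau^*$ be the infimum, over PAC learners, of the worst-case $\mathbb E[\tau]$. Define $\tau^*_{\rm na}$ likewise for *non-adaptive* learners, which draw the list $x_1,\dots,x_\tau$ before seeing any reward.

**Notation.** We write

$$H=d\ln d,\qquad \ell=\ln(1/\delta),\qquad \Gamma=\left(\sqrt H+\sqrt{2\ell}\right)^2 .$$

Asymptotic statements refer to $d\to\infty$. They are uniform over $\epsilon\in(0,1]$, $\delta\in(0,1/2]$ and integers $N_j\ge1$ with $\ln D\le d^2$, all of which we assume throughout. The number $\eta\in(0,1/10]$ is fixed, and $d$ is sufficiently large in terms of $\eta$. The letter $C$ denotes absolute constants.

### 3.3 Three properties of the landscapes

The following lemmas are proved in Appendix A. The first says that every peak is small.

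**Lemma 3.1.** *Let $\gamma=\sup_{|f|\le1}m\{x:|\langle f,\phi(x)\rangle|\ge d^{-17}\}$. Then $\gamma\le D^{-1}e^{-(1/2-o(1))H}$.*

Conversely, noise is nearly constant on sets of about this volume. Put $J=\lceil\sqrt d\ln d\rceil$ and tile the torus by closed boxes with sides $1/(JK_j)$, called *cells*. Their number is $DJ^d=De^{(1/2+o(1))H}$.

**Lemma 3.2.** *Let $w$ be a random vector with $\mathbb Ee^{\langle w,f\rangle}\le e^{|f|^2/2}$ for all $f$, and let $Z=\langle w,\phi\rangle$. For every cell $\mathcal C$ and every $t\ge\sqrt H$,*

$$\Pr\left(\max_{\mathcal C}Z-\min_{\mathcal C}Z>\eta t/2\right)\le2e^{-t^2},\qquad \Pr\left(\max_{\mathcal C}Z>(1+\eta)t\right)\le3e^{-(1+\eta)t^2/2}.$$

Thus a landscape has $D$ degrees of freedom, but about $D\,d^{d/2}$ distinguishable places for its maximum. The last lemma turns polynomials into circuits.

**Lemma 3.3.**

*(a) The sum of two landscapes with observables of norms $\nu$ and $\nu'$ is a landscape with an observable of norm at most $\nu+\nu'$.*

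*(b) Every $\mu_\theta$ is a landscape with $\|O\|\le|\theta|$.*

*(c) A landscape with $\|O\|\le1$ is also the landscape of a circuit with outcomes $\pm1$.*

## 4 Lower bound

We first adapt the change-of-measure bound of [2] to alternatives in $\mathcal V$. We then give the sharp bound, which needs a different argument. The proofs are in Appendix B.

### 4.1 Instance-specific lower bound

**Theorem 4.1.** *Let $\mu\in\mathcal V$ and $\Delta=\max\mu-\mu$, and suppose $\max\Delta\le d^{d/5}\epsilon$. On the instance with mean $\mu$ and standard Gaussian noise, every PAC learner for the sub-Gaussian model satisfies*

$$\mathbb E[\tau]\ge(2-o(1))\,D\,\ell\int_{\mathbb T^d}\frac{dx}{(\Delta(x)+\epsilon)^2}.$$

*Suppose also that $\mu$ is a landscape with $\|O\|\le\nu$, where $4\nu+2\epsilon<1$. Then the same bound, multiplied by $1-(4\nu+2\epsilon)^2$, holds for every PAC learner for the circuit model on the $\pm1$-valued instance with mean $\mu$.*

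It is conjectured in [2] that flat regions matter asymptotically only when they are nearly optimal. Theorem 4.1 limits the relief this can provide. A plateau of constant volume and depth contributes a term that does not grow with $1/\epsilon$, but that term is already of order at least $3^d\ell$.

### 4.2 Sharp lower bound

**Theorem 4.2.** *In the sub-Gaussian model, and in the circuit model when $\epsilon\le D^{-1/2}$,*

$$\tau^*\ge(1-o(1))\,(1-\delta)\,\frac{D\,\Gamma}{\epsilon^2}.$$

The hard instances consist of a peak $h\,k(\cdot-y)$, with $h$ slightly above $\epsilon$ and $y$ uniform, added to a much lower random polynomial. This background acts as noise that repeated shots cannot average away, so it caps the information available in any one direction.

A learner might still use early shots to guess where $y$ is and concentrate later shots there. The main step, Lemma B.2, rules this out. Until the likelihood ratio of $y$ reaches about $d^{d/2}$, the likelihood-weighted average of $\phi(y)\phi(y)^\top$ stays close to $I/D$. A shot therefore yields only $h^2/(2D)$ of log-likelihood on average, wherever it is placed. By Lemma 3.1, the learner must reach that likelihood ratio before it can locate the peak, and this takes $DH/h^2$ shots.

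## 5 Algorithm

### 5.1 Algorithm outline

The algorithm interpolates the landscape, shortlists the best cells and measures one point in each. It stops when these measurements confirm the interpolant. Set

$$\delta_1=\frac{\eta\delta}8,\quad q=\left\lceil\frac{(1+5\eta)^2\Gamma}{\epsilon^2}\right\rceil,\quad M=\lceil2^{-d}D\rceil,\quad q'=\left\lceil\frac{2\ln(2M/\delta_1)}{\eta^2\epsilon^2}\right\rceil .$$

**Algorithm 1: Interpolate and Verify**

1. With probability $(1-\eta)\delta$, return an arbitrary arm.
2. Take $q$ shots at each $z\in\mathcal G$, with average $\bar r(z)$. Put $\hat\mu(x)=\sum_z\bar r(z)k(x-z)$.
3. Keep the $M$ cells with the largest maxima of $\hat\mu$. Let $x_1,\dots,x_M$ attain these maxima, and put $v=\min_i\hat\mu(x_i)$.
4. Take $q'$ shots at each $x_i$, with average $\tilde\mu_i$.
5. If $\max_i\tilde\mu_i\ge v-(1+\eta)\sqrt{H/q}-\eta\epsilon$, return the $x_i$ with the largest $\tilde\mu_i$. Otherwise discard the data and go to step 2.

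Step 1 spends the permitted error probability. It is responsible only for the factor $1-\delta$.

### 5.2 Sample complexity

**Theorem 5.1.** *For sufficiently large $d$, Algorithm 1 is PAC in both models, and on every instance*

$$\mathbb E[\tau]\le(1+20\eta)(1-\delta)\,D\,\Gamma/\epsilon^2 .$$

The proof is in Appendix C. Letting $\eta\to0$ gives the main result.

**Corollary 5.2.** *Under the conditions of Theorem 4.2, $\tau^*=(1+o(1))(1-\delta)D\Gamma/\epsilon^2$. In particular, for Pauli rotations and fixed $\delta$,*

$$\tau^*\sim(1-\delta)\,\frac{3^d\,d\ln d}{\epsilon^2}.$$

**Computational complexity.** We count shots only. Step 3 ranges over all cells, and we make no claim of classical efficiency.

## 6 The gain from adaptivity

**Theorem 6.1.** *Let $\delta\ge e^{-d}$. In the sub-Gaussian model, and in the circuit model when $\epsilon\le1/d$,*

$$\tau^*_{\rm na}=(1+o(1))\,(1-\delta)\,\frac{D\,(H+2\ln D)}{\epsilon^2}.$$

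*The bound is attained by running steps 1 and 2 with a suitable $q$ and returning a maximizer of $\hat\mu$.*

The proof is in Appendix D. Since $\Gamma=(1+o(1))H$ in this range of $\delta$, we obtain the answer to our question.

**Corollary 6.2.** *Under the conditions of Theorem 4.2, for $\delta\ge e^{-d}$,*

$$\frac{\tau^*_{\rm na}}{\tau^*}=(1+o(1))\left(1+\frac{2\ln D}{d\ln d}\right).$$

The gain tends to $1$ for Pauli rotations, and to $1+2\alpha$ when all $N_j$ are of order $d^\alpha$. Twice the logarithm of the number of cells is about $2\ln D+d\ln d$. Adaptivity removes the first term, as it does for $D$ unrelated arms, and none of the second.

## 7 Conclusion and Outlook

We determined the leading term of the worst-case shot complexity of variational optimization, with and without adaptivity. For Pauli rotations the two agree. In the range of Theorem 4.2, a leading-order advantage for bandit methods on such circuits must therefore come from favourable instances or from prior knowledge of the circuit.

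One range remains open. In the circuit model with $D^{-1/2}<\epsilon\le1/4$ and fixed $\delta$, Theorems 4.1 and 5.1 determine $\tau^*$ only up to a factor $O(d\ln d)$. At such accuracies, Lemma 3.3 no longer guarantees that the random background has a bounded observable. Our hard circuits also use unrestricted states and observables, and it would be interesting to know the answer under a polynomial gate budget. Finally, the error terms decay slowly, so the formulas should not be read as numerical predictions for small $d$.

## A Proofs of Section 3

**Proof of Lemma 3.1.** We show that for all $p\ge2$,

$$\int|\langle f,\phi\rangle|^p\,dm\le D^{-1}(C/\sqrt p)^d\,|f|^p. \tag{2}$$

Markov's inequality with $p=d/\ln d$ then gives $\gamma\le D^{-1}e^{17d}C^d(\ln d/d)^{d/2}$, as claimed.

Consider one coordinate, with $K=2N+1\ge3$. For $|z|\le1/(2K)$,

$$1-k(z)^2=\frac2{K^2}\sum_{a,b=-N}^N\sin^2\big(\pi(a-b)z\big)\ge\frac43(K^2-1)z^2\ge K^2z^2 .$$

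For $1/(2K)\le|z|\le1/2$, we have $|k(z)|\le1/(K\sin\frac{\pi}{2K})\le2/3$.

Let $|f|=1$ and $F=\langle f,\phi\rangle$. Suppose $F(x)^2$ and $F(x')^2$ are at least $1-u$, where $u<1/16$. The lines through $\phi(x)$ and $\phi(x')$ then make angles at most $\arcsin\sqrt u$ with $f$. Hence $|k(x-x')|\ge1-2u$, and the preceding bounds put $x$ and $x'$ within distance $2\sqrt u/K$.

With $S=\{F^2>15/16\}$, it follows that $m(S\cap\{1-F^2\le u\})\le4\sqrt u/K$ for all $u\geq 0$. Using $|F|^p\le e^{-p(1-F^2)/2}$ on $S$, and $\int F^2=1/K$ for the rest,

$$\int|F|^p\le\int_0^\infty\frac p2e^{-pu/2}\,\frac{4\sqrt u}K\,du+\frac{(15/16)^{p/2-1}}K\le\frac C{K\sqrt p}.$$

The bound tensorizes by a standard argument [17]. Write $\langle f,\phi(x)\rangle=\sum_i\phi_{1,i}(x_1)F_i(x_2,\dots,x_d)$. The one-dimensional bound and the triangle inequality in $L^{p/2}$ give

$$\int|\langle f,\phi\rangle|^p\le\frac C{K_1\sqrt p}\int\Big(\sum_iF_i^2\Big)^{p/2}\le\frac C{K_1\sqrt p}\Big(\sum_i\|F_i\|_p^2\Big)^{p/2}.$$

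The squared norms of the coefficient vectors of the $F_i$ sum to $|f|^2$, so (2) follows by induction. ∎

**Proof of Lemma 3.2.** Let $\omega$ be uniform on $\prod_j\{-N_j,\dots,N_j\}$, and let $z=x-y$. Then

$$|\phi(x)-\phi(y)|^2=2\,\mathbb E[1-\cos(2\pi\omega\cdot z)]\le4\pi^2\,\mathbb E(\omega\cdot z)^2\le4\sum_jK_j^2z_j^2 .$$

In the coordinates $K_jx_j$, the process $Z$ therefore has sub-Gaussian increments for the Euclidean metric, and a cell has diameter at most $1/\ln d$.

Dudley's tail bound [18, Theorem 8.1.6] states that, with probability at least $1-2e^{-t^2}$, the oscillation of such a process on a set $\mathcal C$ is at most

$$C\left(\int_0^\infty\sqrt{\ln \mathcal N(\mathcal C,r)}\,dr+t\operatorname{diam}\mathcal C\right),$$

where $\mathcal N$ is the covering number. Here this is at most $C(\sqrt d+t)/\ln d\le\eta t/2$, which proves the first claim.

At a fixed point, $\Pr(Z(x)>(1+\eta/2)t)\le e^{-(1+\eta)t^2/2}$. Together with the first claim, this gives the second. ∎

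**Proof of Lemma 3.3.** (a) We may assume $\nu,\nu'>0$. Take direct sums of the gates and of the generators. Use the state $(\nu\rho\oplus\nu'\rho')/(\nu+\nu')$ and the observable $(\nu+\nu')(O/\nu\oplus O'/\nu')$.

(b) Write $\mu_\theta=\sum_\omega c_\omega e^{2\pi i\omega\cdot x}$. By (1), $\sum|c_\omega|\le\sqrt D\,\|\mu_\theta\|_2=|\theta|$. On $\mathbb C^2\otimes\bigotimes_j\mathbb C^{N_j+1}$, let $V_j=\mathrm{diag}(0,\dots,N_j)$ act on the $j$th register, and let $W_j=I$. Split $\omega=\omega^+-\omega^-$ into positive and negative parts. The state and observable

$$\frac{|0,\omega^+\rangle+|1,\omega^-\rangle}{\sqrt2},\qquad c_\omega|0,\omega^+\rangle\langle1,\omega^-|+\bar c_\omega|1,\omega^-\rangle\langle0,\omega^+|$$

give the landscape $\mathrm{Re}(c_\omega e^{2\pi i\omega\cdot x})$, and the observable has norm $|c_\omega|$. Sum over $\omega$ using (a).

(c) Add a qubit in state $|0\rangle$ and measure $O\otimes\sigma_z+\sqrt{I-O^2}\otimes\sigma_x$. This observable squares to $I$ and has the same expectation. ∎

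## B Proofs of Section 4

Let $\mathrm{kl}$ denote binary relative entropy. The relative entropy between $\pm1$-valued laws with means $a,a'\in[-s,s]$ is at most

$$\frac{(a-a')^2}{2(1-s^2)}, \tag{3}$$

because its second derivative in $a$ is $1/(1-a^2)$.

**Proof of Theorem 4.1.** We may assume $\mathbb E_\mu\tau<\infty$. Put

$$h_y=(1+1/d)(\Delta(y)+\epsilon),\qquad \lambda_y=\mu+h_yk(\cdot-y).$$

If $\hat x$ is $\epsilon$-optimal for $\lambda_y$, then $h_yk(\hat x-y)\ge h_y-\epsilon-\Delta(y)=h_y/(d+1)$. Hence the event $F_y=\{k(\hat x-y)\ge1/(d+1)\}$ has probability at least $1-\delta$ under $\lambda_y$.

By Lemma 3.1, $\int\Pr_\mu(F_y)\,dy\le\gamma$. So $Y=\{y:\Pr_\mu(F_y)\le1/d\}$ satisfies $m(Y^c)\le d\gamma$.

By the chain rule and data processing, the expected sum of the per-shot relative entropies is at least the binary relative entropy of any event determined at time $\tau$ (see [19, Lemma 1]). For $y\in Y$ this gives

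$$\frac{h_y^2}2\,\mathbb E_\mu\sum_{t\le\tau}k(x_t-y)^2\ge\mathrm{kl}(1-1/d,\delta)\geq(1-o(1))\ell .$$

Divide by $h_y^2/2$, integrate over $Y$ and use (1):

$$\mathbb E_\mu\tau/D\ge(2-o(1))\,\ell\int_Y(\Delta+\epsilon)^{-2}.$$

The integral over $Y^c$ is at most $d\gamma\epsilon^{-2}$. This is negligible against the full integral, which is at least $e^{-2H/5}\epsilon^{-2}/4$.

In the circuit case, $h_y\le3\nu+2\epsilon$. By Lemma 3.3, both $\mu$ and $\lambda_y$ are means of $\pm1$-valued circuits, and both are bounded by $4\nu+2\epsilon$. The same argument applies with (3). ∎

For Theorem 4.2 we first treat Gaussian noise, allowing the learner to abstain. Let

$$\Theta_\epsilon=\{\theta:\ \|\mu_\theta\|_\infty\le2\epsilon,\ |\theta|\le\epsilon\sqrt D\}.$$

**Proposition B.1.** *Let $\ell\le d^2$, and let the noise be standard Gaussian. Suppose that, uniformly over $\theta\in\Theta_\epsilon$, a learner*

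- *returns an arm that is not $\epsilon$-optimal with probability at most $(1+o(1))\delta$,*
- *abstains with probability $o(1)$, and*
- *has $\mathbb E\tau\le\bar\tau$.*

*Then $\bar\tau\ge(1-o(1))(1-\delta)D\Gamma/\epsilon^2$.*

We may assume $\bar\tau\le D\Gamma/\epsilon^2$. Force the learner to abstain rather than exceed $n=\lceil dD\Gamma/\epsilon^2\rceil$ shots. By Markov's inequality, this adds at most $1/d$ to its probability of abstaining.

**The prior.** Put $\sigma=\epsilon/d^2$ and $h=(1+3\eta)\epsilon$. Let $P^u$ be the law of the interaction when $\theta=g+u$ and $g\sim N(0,\sigma^2I)$. Call $g$ *good* if $\|\mu_g\|_\infty\le\eta\epsilon$ and $|g|\le2\sigma\sqrt D$.

Apply Lemma 3.2 to $\pm g/\sigma$ with $t=\eta d^2/2$, and sum over the at most $e^{2d^2}$ cells. With the Gaussian tail bound for $|g|$, this gives

$$\Pr(g\text{ is not good})\le6e^{2d^2-\eta^2d^4/8}+e^{-D/2}\le e^{-d^3}.$$

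For good $g$, we have $g+s\phi(y)\in\Theta_\epsilon$ for all $y$ and all $0\le s\le h$.

Let $F_y$ be the event that the learner answers and $k(\hat x-y)\ge1/d$. Let $G_y$ be the event that it answers and $k(\hat x-y)<1/d$. For good $g$, an $\epsilon$-optimal arm for $g+h\phi(y)$ satisfies $hk(\hat x-y)\ge h-\epsilon-2\eta\epsilon=\eta\epsilon$. Since $e^{-d^3}=o(\delta)$,

$$P^{h\phi(y)}(G_y)\le(1+o(1))\delta. \tag{4}$$

**Integrating out the background.** Let $\mathcal F_t$ be generated by the learner's randomness and the rewards $r_1,\dots,r_t$. Write

$$\varphi_t=\phi(x_t),\qquad \Sigma_t=\Big(\sigma^{-2}I+\sum_{s\le t}\varphi_s\varphi_s^\top\Big)^{-1}.$$

Under $P^u$, the posterior of $\theta$ given $\mathcal F_t$ is Gaussian, with covariance $\Sigma_t$ and mean $\Sigma_t(\sigma^{-2}u+\sum_{s\le t}r_s\varphi_s)$. Define

$$\zeta_t=\frac{r_t-\varphi_t^\top\Sigma_{t-1}\sum_{s<t}r_s\varphi_s}{\sqrt{1+\varphi_t^\top\Sigma_{t-1}\varphi_t}},\qquad b_t=\frac{\sigma^{-2}\Sigma_{t-1}\varphi_t}{\sqrt{1+\varphi_t^\top\Sigma_{t-1}\varphi_t}}.$$

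For $\tau<t\le n$, set $b_t=0$ and let $\zeta_t$ be an independent standard Gaussian, included in $\mathcal F_t$.

Then $b_t$ is predictable, and under $P^u$ the conditional law of $\zeta_t$ is $N(\langle b_t,u\rangle,1)$. For $t\le\tau$, the Sherman–Morrison formula gives $b_tb_t^\top=\sigma^{-4}(\Sigma_{t-1}-\Sigma_t)$. As $0\preceq\Sigma_t\preceq\sigma^2I$,

$$|b_t|\le1,\qquad\sum_{t\le n}b_tb_t^\top\preceq\sigma^{-2}I. \tag{5}$$

**The stopped likelihood.** Put $c=0$ if $\ell<d$, and $c=\sqrt{2\ell/H}$ otherwise. Let $h_0=h/(1+c)$. In both cases $(1+c)^2H=(1+o(1))\Gamma$.

We work with the peak of height $h_0$. Write $P_y=P^{h_0\phi(y)}$, and let $E_y$ and $E^0$ be the expectations under $P_y$ and $P^0$. Define

$$a_t(y)=h_0\langle b_t,\phi(y)\rangle,\qquad B_t=h_0^2\sum_{s\le t}b_sb_s^\top,\qquad Q_t(y)=\phi(y)^\top B_t\phi(y)=\sum_{s\le t}a_s(y)^2 .$$

By (5), we have $|a_t|\le2$, $\operatorname{tr}B_n\le h_0^2\tau$ and $B_n\preceq\kappa I$, where $\kappa=d^5$. The density of $P_y$ with respect to $P^0$ on $\mathcal F_t$ is

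$$L_t(y)=\exp\Big(\sum_{s\le t}a_s(y)\zeta_s-\tfrac12Q_t(y)\Big).$$

Let $R=e^{(1-\eta)H/2}$. Let $T_y$ be the first $t\le n$ with $L_t(y)\ge R$, or $n$ if there is none. Write $\tilde L(y)=L_{T_y}(y)$, so that $E^0\tilde L(y)=1$.

**Lemma B.2.** $\displaystyle\int E_y[Q_{T_y}(y)]\,dy\le h_0^2\,E^0[\tau]/D+o(1)$.

*Proof.* Define the random matrix $W=\int(\tilde L(y)-1)\phi(y)\phi(y)^\top dy$. We have

$$E_yQ_{T_y}(y)=E^0[\tilde L(y)Q_{T_y}(y)]\le E^0[\tilde L(y)Q_n(y)].$$

Integrating and using (1), the left side of the lemma is at most

$$\frac{E^0\operatorname{tr}B_n}D+E^0\operatorname{tr}(WB_n)\le\frac{h_0^2E^0\tau}D+\kappa\sqrt{D\,E^0\|W\|_F^2}. \tag{6}$$

Moreover,

$$E^0\|W\|_F^2=\iint\left(E^0[\tilde L(y)\tilde L(y')]-1\right)k(y-y')^2\,dy\,dy'. \tag{7}$$

We bound (7) in three steps.

*Step 1: the overshoot.* Under $P_y$, an increment $Y$ of $\ln L_t(y)$ is conditionally $N(a^2/2,a^2)$ with $|a|\le2$. No crossing of $R$ occurs when $a=0$. Otherwise, since Gaussian laws have increasing hazard rate, for every $s\ge0$,

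$$\mathbb E[e^{Y-s}\mid Y\ge s]\le\mathbb E[e^Y\mid Y\ge0]\le2e^{a^2}\le2e^4 .$$

Apply this with $s=\ln(R/L_{t-1}(y))$ and sum over the possible crossing times. When no crossing occurs, $\tilde L(y)<R$. Therefore

$$E^0[\tilde L(y)^2]=E_y[\tilde L(y)]\le2e^4R. \tag{8}$$

*Step 2: few pairs are correlated.* Put $\xi=d^{-11}$. Call a pair $(y,y')$ *correlated* if $|\phi(y)^\top B_t\phi(y')|>\xi$ for some $t\le n$. This is a symmetric random relation.

Fix $y$ and a realization of the interaction, and let $f_t=B_t\phi(y)$. Then $|f_t|\le\kappa$. For $s\le t$ we have $0\preceq B_t-B_s\preceq\kappa I$, so

$$|f_t-f_s|^2\le\kappa\,(Q_t(y)-Q_s(y)).$$

Cover $[0,\kappa]$ by at most $5d^{32}$ intervals of length $\xi^2/(4\kappa)$. For each interval visited by $Q_t(y)$, select one time at which it is visited. Every $f_t$ is then within $\xi/2$ of a selected vector $f_s$.

If $(y,y')$ is correlated, some selected vector therefore satisfies $|\langle f_s/\kappa,\phi(y')\rangle|\ge\xi/(2\kappa)\ge d^{-17}$. By Lemma 3.1, on every realization,

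$$m\{y':(y,y')\text{ is correlated}\}\le5d^{32}\gamma. \tag{9}$$

*Step 3: the second moment.* The exponential martingale with predictable coefficients $a_t(y)\mathbf 1\{t\le T_y\}+a_t(y')\mathbf 1\{t\le T_{y'}\}$ has mean one under $P^0$. That is,

$$E^0\left[\tilde L(y)\tilde L(y')\exp\left(-\phi(y)^\top B_{T_y\wedge T_{y'}}\phi(y')\right)\right]=1 .$$

Hence the event that $(y,y')$ is not correlated contributes at most $e^\xi$ to $E^0[\tilde L(y)\tilde L(y')]$.

On the complementary event, use $k^2\le1$, the inequality $2\tilde L(y)\tilde L(y')\le\tilde L(y)^2+\tilde L(y')^2$, and symmetry. From (1) and (7)–(9),

$$D\,E^0\|W\|_F^2\le e^\xi-1+10e^4d^{32}\,D\gamma R\le2\xi+e^{-(\eta/2-o(1))H}\le3\xi .$$

The last term in (6) is thus at most $\sqrt{3/d}$. ∎

**Lemma B.3.** *Let $\Lambda=(1-2\eta)H$. Then $\int P_y(Q_{T_y}(y)>\Lambda)\,dy\ge1-\delta-o(1)$.*

*Proof.* We omit the argument $y$ from $a_t$, $Q_t$ and $L_t$. Write $\ln L_t=X_t+Q_t/2$, where $X_t=\sum_{s\le t}a_s(\zeta_s-a_s)$. Under $P_y$, the process $\exp(\lambda X_t-\lambda^2Q_t/2)$ is a martingale. Taking $\lambda=\pm z/H$ gives, for either sign, any $z>0$ and any stopping time $T\le n$,

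$$P_y(\pm X_T\ge z,\ Q_T\le H)\le e^{-z^2/(2H)}. \tag{10}$$

Let $S_y$ be the event that $L_t<R$ for all $t\le n$. On $S_y$ we have $T_y=n$. The event $\{Q_{T_y}\le\Lambda\}$ is therefore covered by the following four events.

(i) *The learner abstains.* This has probability $o(1)$.

(ii) *$S_y$ fails and $Q_{T_y}\le\Lambda$.* Then $X_{T_y}\ge\eta H/2$. By (10), the probability is at most $e^{-\eta^2H/8}$.

(iii) *$S_y\cap F_y$.* Its probability is at most $R\,P^0(F_y)$. By Lemma 3.1, its integral over $y$ is at most $R\gamma=o(1)$.

(iv) *$G_y\cap\{Q_n\le\Lambda\}$.* If $\ell<d$, then $h_0=h$, and (4) bounds the probability by $\delta+o(1)$.

If $\ell\ge d$, we raise the peak to its full height:

$$\frac{dP^{h\phi(y)}}{dP_y}=\exp\left(cX_n-c^2Q_n/2\right).$$

Take $z=\eta\sqrt{\ell H/2}$. On $\{Q_n\le\Lambda,\ X_n\ge-z\}$, this density is at least $e^{-\eta\ell-(1-2\eta)\ell}=e^{-(1-\eta)\ell}$. By (4) and (10), the probability of (iv) is at most $(1+o(1))e^{-\eta\ell}+e^{-\eta^2\ell/4}=o(1)$.

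Adding the four bounds proves the lemma. ∎

**Proof of Proposition B.1.** Lemmas B.2 and B.3 give $h_0^2E^0\tau/D\ge(1-\delta-o(1))(1-2\eta)H$. Also $E^0\tau\le\bar\tau+ne^{-d^3}$. Substituting for $h_0$ and using $\delta\le1/2$,

$$\bar\tau\ge(1-o(1))\,\frac{1-2\eta}{(1+3\eta)^2}\,(1-\delta)\,\frac{D\Gamma}{\epsilon^2}.$$

Since $\eta$ is arbitrary, the proposition follows. ∎

**Proof of Theorem 4.2.** If $\ell>d^2$, then $\Gamma=(2+o(1))\ell$, and Theorem 4.1 with $\mu=0$ and $\nu=0$ covers both models. Now let $\ell\le d^2$. Proposition B.1 covers the sub-Gaussian model.

Consider a PAC learner for circuits, with $\epsilon\le D^{-1/2}$ and worst-case expected cost $\bar\tau\le D\Gamma/\epsilon^2$. Again make it abstain rather than exceed $n=\lceil dD\Gamma/\epsilon^2\rceil$ shots. Every $\theta\in\Theta_\epsilon$ has $|\theta|\le1$. By Lemma 3.3, the learner's guarantees therefore apply to $\pm1$ rewards with mean $\mu_\theta$. We convert it into a Gaussian learner in two steps.

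*Step 1: replace the mean by $\tanh\mu_\theta$.* Let $P$ and $P'$ be the laws of the interaction before and after this change, and put $u_t=\mu_\theta(x_t)$. Then

$$\frac{dP'}{dP}=\prod_{t\le\tau}(1+w_t),\qquad w_t=\frac{r_t(\tanh u_t-u_t)}{1+r_tu_t}.$$

Under $P$, the variable $w_t$ has conditional mean zero, and $|w_t|\le3\epsilon^3$. Since $n\epsilon^6\le6d^3/D$ and $D\ge3^d$, Hoeffding's lemma gives, for $p\geq 1$,

$$E\left[(dP'/dP)^p\right]\le E\exp\Big(p\sum_{t\le\tau}w_t\Big)\le e^{9p^2n\epsilon^6/2}\le e^{p^22^{-d}}.$$

Take $p=d^3$. If $0\le X\le1$ and $EX\le s$ with $s\ge e^{-d^2}$, Hölder's inequality gives

$$E'X\le s^{1-1/p}e^{p2^{-d}}=(1+o(1))s.$$

Apply this to the indicator of a wrong answer for $\mu_\theta$, to the indicator of abstention, and to $\tau/n$. Under $P'$, the first has mean at most $(1+o(1))\delta$, the second has mean $o(1)$, and

$$E'\tau\le(1+o(1))(\bar\tau+ne^{-d^2}).$$

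*Step 2: simulate these rewards from Gaussian ones.* A Brownian motion with drift $u$, started at $0$, leaves $(-1,1)$ at a point with mean $\tanh u$. Its expected exit time is $(\tanh u)/u\le1$, read as $1$ when $u=0$.

Suppose we have rewards with law $N(\mu_\theta(x)/d,1)$. Divided by $d$, they are the increments over time steps $d^{-2}$ of a Brownian motion with drift $\mu_\theta(x)$. We fill in the path with independent Brownian bridges, whose law does not depend on the drift, and stop at the exit time. This produces one reward with exactly the law of Step 1, using at most $d^2+1$ Gaussian rewards in conditional expectation.

We obtain a Gaussian learner on $\Theta_\epsilon/d=\Theta_{\epsilon/d}$ with accuracy $\epsilon/d$. Proposition B.1 yields

$$(1+o(1))(d^2+1)(\bar\tau+ne^{-d^2})\ge(1-o(1))(1-\delta)\,D\Gamma d^2/\epsilon^2,$$

which proves the theorem. ∎

## C Proofs of Section 5

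**Proof of Theorem 5.1.** Consider one pass through steps 2–5. The vectors $\phi(z)$, $z\in\mathcal G$, form an orthonormal basis, so $Z=\sqrt q\,(\hat\mu-\mu)$ satisfies the hypothesis of Lemma 3.2. Fix a maximizer $x^*$ of $\mu$ and a cell $\mathcal C^*$ containing it. Each of the following events fails with probability at most $\delta_1$:

- (a) $Z(x^*)\ge-\sqrt{2\ln(1/\delta_1)}$;
- (b) the oscillation of $Z$ on $\mathcal C^*$ is at most $\eta\sqrt\Gamma/2$;
- (c) $|\tilde\mu_i-\mu(x_i)|\le\eta\epsilon$ for all $i$.

For (a) and (c), this follows from sub-Gaussian tails. For (b), use Lemma 3.2 and $2e^{-\Gamma}\le2e^{-H}\delta^2\le\delta_1$.

*Correctness.* Suppose (a)–(c) hold and the pass returns $\hat x$. If $\mathcal C^*$ is kept, then by (b) its representative is $\eta\epsilon$-optimal. By (c), $\hat x$ is then $3\eta\epsilon$-optimal.

If $\mathcal C^*$ is not kept, then $\hat\mu(x^*)\le v$. By (a), (c) and the test in step 5,

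$$\mu(x^*)-\mu(\hat x)\le\frac{\sqrt{2\ln(1/\delta_1)}+(1+\eta)\sqrt H}{\sqrt q}+2\eta\epsilon\le\left(\frac{1+2\eta}{1+5\eta}+2\eta\right)\epsilon\le\epsilon .$$

A pass therefore returns a wrong arm with probability at most $3\delta_1$.

*Termination.* Call a cell *bad* if $Z$ exceeds $(1+\eta)\sqrt H$ somewhere on it. By Lemma 3.2, the expected number of bad cells is at most $De^{-(\eta/2-o(1))H}=o(M)$. With probability $1-o(1)$, some kept cell is thus not bad. Under (c), its representative satisfies

$$\tilde\mu_i\ge\hat\mu(x_i)-(1+\eta)\sqrt{H/q}-\eta\epsilon ,$$

and the test succeeds. Each pass therefore stops with probability at least $1-\eta$.

The passes are independent, so the total error probability is at most $(1-\eta)\delta+3\delta_1/(1-\eta)\le\delta$. Finally, $Mq'=o(Dq)$ and $1-(1-\eta)\delta\le(1+\eta)(1-\delta)$. Hence

$$\mathbb E\tau\le\frac{(1+\eta)(1+5\eta)^2+o(1)}{1-\eta}\,(1-\delta)\frac{D\Gamma}{\epsilon^2}\le(1+20\eta)(1-\delta)\frac{D\Gamma}{\epsilon^2}.\qquad∎$$

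## D Proofs of Section 6

**Proof of Theorem 6.1.** Put $H'=H+2\ln D$.

*Upper bound.* Take $q=\lceil(1+2\eta)^2H'/\epsilon^2\rceil$, and let $Z$ and $x^*$ be as in Appendix C. By Lemma 3.2 and a union bound over the cells, $\max Z\le(1+\eta)\sqrt{H'}$ except with probability $e^{-\eta H/3}$. Also $Z(x^*)\ge-\eta\sqrt{H'}$ except with probability $e^{-\eta^2H/2}$. These probabilities sum to at most $\eta e^{-d}\le\eta\delta$.

When both bounds hold, a maximizer of $\hat\mu$ has gap at most $(\max Z-Z(x^*))/\sqrt q\le\epsilon$. The learner is therefore PAC, and its expected cost is at most $(1+\eta)(1-\delta)Dq$.

*Lower bound.* Let $h=(1+1/d)\epsilon$. Let $P_y$ be the law of the interaction for the mean $hk(\cdot-y)$, and let $P^0$ be the law for the mean $0$. Use Gaussian rewards in the sub-Gaussian model. In the circuit model use $\pm1$ rewards, which Lemma 3.3 permits.

Put $L(y)=dP_y/dP^0$ and $R=e^{(1-\eta)H'/2}$. As in the proof of Theorem 4.1, the event $F_y=\{k(\hat x-y)\ge1/(d+1)\}$ has $P_y(F_y)\ge1-\delta$. By Lemma 3.1,

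$$\int P_y(F_y,\ L(y)<R)\,dy\le R\gamma=o(1).$$

Hence $\int P_y(L(y)\ge R)\,dy\ge1-\delta-o(1)$.

Let $Q(y)=h^2\sum_{t\le\tau}k(x_t-y)^2$. Because the learner is non-adaptive, the law of $Q(y)$ does not depend on the instance. Given the list of arms, $\ln L(y)$ is a sum of independent terms under $P_y$, with total mean at most $(1+\eta)Q(y)/2$ and total variance at most $2Q(y)$. For $\pm1$ rewards this uses (3), the bound $h\le2/d$, and the variance $(1-a^2)\operatorname{artanh}^2a$ of $\ln(1+ra)$ when $r$ has mean $a$.

Chebyshev's inequality now gives

$$P_y\left(L(y)\ge R,\ Q(y)\le(1-3\eta)H'\right)\le\frac8{\eta^2H'}=o(1).$$

Together with (1), this yields

$$\frac{h^2\,\mathbb E\tau}D=\int\mathbb EQ(y)\,dy\ge(1-\delta-o(1))(1-3\eta)H'.$$

Letting $\eta\to0$ in both bounds completes the proof. ∎
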